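# Oracle Inequalities for Spatial Ensembles Using Randomly Rotated Strata

Claude

*Autonomous unpublished manuscript*

**Abstract:** Maps are often made from a regular grid of sites, or from one random site in each grid cell. The oracle inequality for Super Learner under these designs concerns held-out sites, whereas a map is judged over the whole domain. We ask whether any choice of ensemble weights can match the oracle for integrated squared error, uniformly over bounded surfaces. The answer depends on how the grid is placed. With a regular grid of sites, or with fixed or randomly shifted cells, no rule succeeds, even for two nearest neighbor learners. If the cells are also randomly rotated, the oracle can be matched for a broad class of linear learners, although leave-one-out cross-validation still fails. For local linear learners we give an explicit algorithm. Under a nondegeneracy condition, its regret with about $n$ sites in dimension $d$ is at most of order $n^{-(d-1)/d}$, and we prove that this is the minimax rate. Randomizing the cell size as well improves the minimax rate to $1/n$. We assume neither smoothness nor stationarity, and no data are held out.

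**Keywords:** cross-validation, spatial interpolation, stratified sampling, oracle inequality, minimax regret

## 1 Introduction

Environmental surveys commonly spread their sites evenly and then interpolate. An even spread helps interpolation, but it makes interpolators hard to compare. Every location on the final map shares a cell with a training site. No held-out site does.

Davies and van der Laan [1] brought Super Learner to spatial prediction and extended the cross-validation oracle inequality [2] to independent, nonidentically distributed observations. Their inequality requires no smoothness of the surface. Under regular or stratified sampling, it measures the error at the held-out sites, or in the cells from which those sites were drawn. Their simulation study uses both designs, but measures the error of the full-data fit at all unsampled locations. This raises a natural question: can any ensemble satisfy an equally assumption-free oracle inequality for that second loss?

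The gap between validation error and map error has received considerable attention. Milà et al. [3] match the distances used in validation to those used in prediction. Brenning and Suesse [4] reweight validation losses, which requires the validation tasks to cover the prediction tasks. Burt et al. [5] consistently estimate the risk of a fixed predictor from separate validation data, assuming a Lipschitz average loss. Pronzato and Rendas [6] estimate the integrated error of a linear predictor from its own training data under a Gaussian process model. Fattorini et al. [7] give design-based results for nearest neighbor maps and a bootstrap estimator of their error, under regularity conditions on the surface. Sharp oracle inequalities for combining linear estimators are also available when the loss is measured at the design points [8]. None of these results controls the integrated error of an ensemble uniformly over bounded surfaces.

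In this paper, we show that such a guarantee is impossible under the regular and stratified designs of [1]. It becomes possible for linear learners once the strata are randomly shifted and rotated. We give an algorithm and a matching minimax lower bound. A random shift alone is already known to make all pairwise inclusion densities positive, and so to permit unbiased estimation of quadratic quantities [9, 10]. Our results show that this classical condition is not enough for choosing among maps.

## 2 Problem formulation

Let $D=[0,1]^d$ with $d\ge2$. Fix a nominal mesh $h\le1/4$ and put $n=h^{-d}$. A *grid* $\mathcal G=(A,U)$ consists of a shift $U\in[0,1)^d$ and a matrix $A=\tau\theta/h$, where $\theta$ is a rotation and $\tau\in[1,2]$. Its strata are the cubes
$$Q_i=\{x:\lfloor Ax+U\rfloor=i\},\qquad i\in\mathbb Z^d,$$
each of volume $v=\tau^{-d}/n$. One site $S_i$ is placed in each stratum. We consider three designs.

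1. **Regular.** $S_i$ is the center of $Q_i$. The grid may have any distribution.
2. **Stratified.** Given the grid, the $S_i$ are independent and uniform on their strata. The matrix $A$ is fixed, and $U$ may have any distribution.
3. **Rotated stratified.** The sites are drawn as in design 2. The rotation $\theta$ is uniform on $SO(d)$, $U$ is uniform on $[0,1)^d$, and $\tau$ is uniform on $[1,1+\eta]$, all independently. Here $0\le\eta\le1$, and $\eta=0$ means a fixed mesh.

The sample $\mathcal S$ consists of the sites that fall in $D$. Sums over sites run over this sample. We observe the grid, the sample, and responses $Y_i\in[-1,1]$. Given the grid and the sites, the responses are independent with distributions $P_0(\cdot\mid S_i)$. The kernel $P_0$ is arbitrary and does not depend on the realized grid. Its mean $\psi_0(x)$ is the surface of interest. Its variance $\sigma^2(x)$ represents measurement error and may be zero.

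Let $\hat\Psi_1,\ldots,\hat\Psi_J$ be base learners trained on the whole sample. For convex weights $\alpha$, put $\hat\Psi_\alpha=\sum_j\alpha_j\hat\Psi_j$ and
$$L(\alpha)=\int_D(\hat\Psi_\alpha-\psi_0)^2,\qquad \operatorname{Reg}(\alpha)=L(\alpha)-\min_{\alpha'}L(\alpha').$$
Our benchmark is thus the oracle that knows $\psi_0$ and chooses the best convex combination of the maps actually produced. The rates under design 3 are expressed through
$$\rho=\frac{h^d}{h+\eta}\ \ge\ \frac1{2n}.$$
This equals $n^{-(d-1)/d}$ when $\eta=0$, and has order $1/n$ for any fixed $\eta>0$.

## 3 The pair-weighted ensemble algorithm

We begin with local linear learners. Write $B(x,t)$ for the closed ball of radius $t$ about $x$.

**A1.** Each learner has the form $\hat\Psi_j(x)=\sum_iw_j(x,S_i;\mathcal S)Y_i$, where $w_j$ is a nonrandom measurable function with $|w_j|\le\Lambda$. The weights sum to one almost surely. The weight $w_j(x,y;\mathcal S)$ vanishes for $|x-y|>Rh$, and depends on $\mathcal S$ only through $\mathcal S\cap B(x,Rh)$.

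Examples include $k$-nearest neighbor regression ($k$-NN) with fixed $k$, local inverse distance weighting, and moving-neighborhood Kriging with a prespecified covariance and bounded weights. The weights may depend in any way on known covariate surfaces. We call a learner *location-only* if its weight is a function of $y-x$ and $(\mathcal S-x)\cap B(0,Rh)$ alone. Let $J_1$ be the number of learners that are not location-only.

Assume design 3. Given $A$, two locations $x$ and $y$ lie in different strata with probability $g(A(y-x))$, where
$$g(t)=1-\prod_{a=1}^d(1-|t_a|)_+ .$$
For $y\in D$, let $\mathcal S^y$ be the sample obtained by moving to $y$ the site of the stratum containing $y$. Define
$$\bar w_j(x,y)=\mathbb E[w_j(x,y;\mathcal S^y)\mid A].$$
This known function involves no responses and can be evaluated by simulating the design. For each learner, compute
$$\hat T_j=v\sum_{i\ne l}\frac{\bar w_j(S_i,S_l)}{g(A(S_l-S_i))}\,(Y_i-Y_l)^2. \tag{1}$$
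With $w_\alpha=\sum_j\alpha_jw_j$, define
$$\hat L(\alpha)=\sum_j\alpha_j\hat T_j-\int_D\sum_iw_\alpha(x,S_i;\mathcal S)\{Y_i-\hat\Psi_\alpha(x)\}^2dx. \tag{2}$$
The *pair-weighted selector* $\alpha_n$ minimizes $\hat L$ over convex weights. The criterion is $\int_D\hat\Psi_\alpha^2$ plus a linear function of $\alpha$, so this is a convex quadratic program.

Statistic (1) is a continuous Horvitz–Thompson estimator [11], related to design-based variogram estimation [12]. Criterion (2) rests on the ambiguity decomposition [13]. These ingredients give unbiasedness. The difficulty is concentration, because the whole sample shares one random grid.

### 3.1 Key theoretical results

Let $Y_x$ and $Y'_y$ denote independent responses at $x$ and $y$. We measure local variation by
$$V^2=\sup_{|r|\le Rh}\int_{D\cap(D-r)}\mathbb E(Y_x-Y'_{x+r})^4\,dx,$$
so that $V\le4$. Put $\bar\sigma^2=\int_D\sigma^2$. For the fast rate, we also require the maps in the library to be distinguishable.

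**A2.** There is $\lambda>0$ such that, almost surely, $\mathbb E[\int_D(\sum_j\beta_j\hat\Psi_j)^2\mid\mathcal G]\ge\lambda|\beta|^2$ whenever $\sum_j\beta_j=0$.

For instance, A2 holds for a fixed collection of $k$-NN learners with distinct $k$ if $\sigma^2$ is bounded away from zero. Their weight vectors, ordered by neighbor rank, are linearly independent, so measurement error alone supplies the bound.

**Theorem 1.** *Assume design 3 and A1.*

*(a) There is $C=C(d,R)$ such that, for every $P_0$,*
$$\Big(\mathbb E\sup_\alpha|\hat L(\alpha)-L(\alpha)-\bar\sigma^2|^2\Big)^{1/2}\le\varepsilon_n:=C\Lambda V\left\{\sqrt{(1+J_1)\rho}+\sqrt{\frac{\log(2J)}n}\right\}.$$
*Consequently, $\mathbb E\operatorname{Reg}(\alpha_n)\le2\varepsilon_n$.*

*(b) If A2 also holds, there is $C'=C'(d,R,\Lambda,J,\lambda)$ such that*
$$\mathbb E L(\alpha_n)\le\mathbb E\min_\alpha L(\alpha)+C'\rho .$$

The proof is in Appendix A. It follows that
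$$\frac{\mathbb EL(\alpha_n)}{\mathbb E\min_\alpha L(\alpha)}\longrightarrow1$$
whenever the oracle's expected error is of larger order than the remainder. As with Super Learner, the number of location-only learners may grow polynomially in $n$.

The factor $V$ keeps the result informative for smooth surfaces. If an $s$-Hölder surface, $s\le1$, is observed without error, then $V=O(h^{2s})$. For a polynomially large location-only library with fixed $R$ and $\Lambda$, the ratio therefore tends to one whenever the oracle's error is at least of order $h^{2s}$.

Our second result shows that the rates in Theorem 1 cannot be improved, and that shifting alone does not suffice. Let $\mathcal M_0$ be the set of kernels with responses in $\{-1,1\}$ and $|\psi_0|\le1/2$. Put $\rho_*=1$ under designs 1 and 2, and $\rho_*=\rho$ under design 3.

**Theorem 2.** *Let the library consist of 1-NN and 2-NN. There are $c,h_0>0$, depending only on $d$, such that the following hold under each of the three designs when $h\le h_0$.*

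*(a) Every data-dependent choice of convex weights $\hat\alpha$ satisfies*
$$\sup_{P_0\in\mathcal M_0}\mathbb E\operatorname{Reg}(\hat\alpha)\ge c\rho_*.$$

*(b) Every estimator of the difference between the two learners' integrated squared errors has worst-case mean absolute error at least $c\sqrt{\rho_*}$ over $\mathcal M_0$.*

*(c) The weights chosen by leave-one-out cross-validation have worst-case expected regret at least $c$ over $\mathcal M_0$.*

The proof is in Appendix B. This library satisfies A1 with $\Lambda=1$ and $R=R(d)$. On $\mathcal M_0$ it satisfies A2 with $\lambda=3/16$. The two theorems therefore give the exact orders in Table 1.

**Table 1:** Order of the minimax regret for combining 1-NN and 2-NN over $\mathcal M_0$.

| Design | Minimax regret | In the plane |
|---|---|---|
| Regular, however randomized | $1$ | $1$ |
| Stratified, fixed or randomly shifted | $1$ | $1$ |
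| Stratified, randomly shifted and rotated | $n^{-(d-1)/d}$ | $n^{-1/2}$ |
| The same, with random mesh (fixed $\eta>0$) | $n^{-1}$ | $n^{-1}$ |

## 4 Cross-validation and stratified data

We briefly give the intuition behind these results. Variation over very short distances favors a learner that puts heavy weight on the nearest site. Measurement error favors averaging. Only close pairs of sites distinguish the two. A regular design has no close pairs. A stratified design has them only across stratum boundaries, so cross-validation sees too few of them. The factor $1/g$ in (1) corrects their frequency.

A second problem remains. The surface may behave differently near stratum boundaries than in stratum interiors. A pattern with the period of the grid does this throughout the domain at once, and a single random shift cannot average it away. Such a pattern has frequencies near $A^\top k$, $k\in\mathbb Z^d$. Random rotation spreads each of the lowest nonzero frequencies over a sphere of radius $1/h$, which contains about $h^{1-d}$ patches of unit size. A random mesh increases this number to about $1/\rho$. A surface fixed before the grid is drawn must divide its energy among these patches.

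Theorem 2 does not contradict [1], whose inequality concerns a different loss. Its surfaces depend on $n$ and vary below the sampling resolution. An oracle inequality that is uniform over bounded surfaces must cover them.

## 5 Learners of arbitrary range

Locality is not needed for the regret to vanish. The next assumption allows the weights to depend on all sites and on the grid itself.

**A3.** Each learner has the form $\hat\Psi_j(x)=\sum_iw_{ji}(x)Y_i$, where $w_{ji}(x)$ is a measurable function of $x$, the grid and the sampled sites. Moreover,
$$|w_{ji}(x)|\le\Lambda\kappa_j(x,S_i)/n$$
for a nonrandom symmetric function $\kappa_j:D^2\to[0,n]$ with $\sup_x\int_D\kappa_j(x,y)\,dy\le1$.

For small $h$, this covers $k$-NN for every $k$, with $\Lambda$ depending only on $d$, since the $k$ nearest sites lie within $C(d)k^{1/d}h$. It covers global inverse distance weighting with exponent $p>d$, whose weights are at most $C\min\{1,(h/|x-S_i|)^p\}$. It also covers any regression with weights of order $1/n$, by taking $\kappa_j=1$.

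**Theorem 3.** *Assume design 3 and A3. There are statistics $\hat C_j$, quadratic in the responses, such that for every $P_0$,*
$$\mathbb E\Big(\hat C_j-\int_D\hat\Psi_j\psi_0\Big)^2\le C(d)\Lambda^2\sqrt\rho .$$
*The convex weights minimizing $\int_D\hat\Psi_\alpha^2-2\sum_j\alpha_j\hat C_j$ have expected regret at most $C(d)\Lambda\sqrt J\,\rho^{1/4}$.*

The proof is in Appendix C. It uses minimax duality, as Chen et al. [14] did for estimating means of arbitrary data under a known sampling design. It establishes the existence of $\hat C_j$ without giving a closed formula.

## 6 Conclusion/discussion

A sample with one site per stratum can be used both to fit linear spatial predictors and to combine them nearly optimally, for any bounded surface, provided the strata are randomly shifted and rotated. Rotation changes neither the shape of the strata nor the expected number of sites. It must, however, be done before the data are collected.

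Our results are theoretical, and we have not studied performance at small sample sizes. The constant obtained in Theorem 1 grows rapidly with $R$. We do not know whether the exponent $1/4$ in Theorem 3 is sharp. The upper bounds also do not cover learners that are nonlinear in the responses, such as random forests or Kriging with an estimated covariance. Kriging parameters can instead be chosen by placing many prespecified values in the library.

## APPENDIX A. Oracle Inequality for Local Linear Learners

**Definitions.** In this appendix, $C$ depends only on $d$ and $R$. Periodic means $\mathbb Z^d$-periodic. Fourier transforms use the kernel $e^{-2\pi\mathrm i\xi\cdot x}$.

Put $s(u,t)=I(\lfloor u\rfloor\ne\lfloor u+t\rfloor)$. This is periodic in $u$, with mean $g(t)$. Since the sites are conditionally independent and uniform,
$$\mathbb E\Big[\sum_iH(S_i,\mathcal S)\Bigm|\mathcal G\Big]=v^{-1}\int_D\mathbb E[H(y,\mathcal S^y)\mid\mathcal G]\,dy, \tag{3}$$
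$$\mathbb E\Big[\sum_{i\ne l}H(S_i,S_l)\Bigm|\mathcal G\Big]=v^{-2}\iint_{D^2}H(x,y)\,s(Ax+U,A(y-x))\,dx\,dy. \tag{4}$$
Also $g(t)\ge\min(1,|t|_\infty)$. Because $d\ge2$, this gives
$$g(Ar)\ge g_0(r):=\min\Big(1,\frac{|r|}{h\sqrt d}\Big),\qquad\int_{|r|\le Rh}\frac{dr}{g_0(r)}\le\frac Cn. \tag{5}$$

We use two standard inequalities. Let $Z$ be a square-integrable function of independent variables, and let $Z^{(i)}$ be its value when the $i$th variable is redrawn. The Efron–Stein inequality [15] states that $\operatorname{Var}Z\le\frac12\sum_i\mathbb E(Z-Z^{(i)})^2$. Nemirovski's inequality [16] states that independent vectors $\xi_i\in\mathbb R^J$ satisfy
$$\mathbb E\max_j\Big|\sum_i(\xi_{ij}-\mathbb E\xi_{ij})\Big|^2\le C_0\log(2J)\sum_i\mathbb E\max_j\xi_{ij}^2, \tag{6}$$
with $C_0$ universal.

The next lemma combines Kendall's Parseval argument for random lattices [17] with the usual trace estimate for Fourier transforms of compactly supported functions [18].

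**Lemma 1.** *Let $F\in L^2(\mathbb R^d)$ be nonrandom and vanish outside $D$. Let $\phi_A(u)$ be jointly measurable, bounded in absolute value by one, and periodic with mean zero in $u$. Under design 3,*
$$\mathbb E\Big|\int F(x)\phi_A(Ax+U)\,dx\Big|^2\le C(d)\,\rho\,\|F\|_2^2 .$$

**Proof.** Given $A$, the integral is a periodic function of $U$ with Fourier coefficients $\widehat\phi_A(k)\widehat F(-A^\top k)$. By Parseval's identity, the expectation is at most $\int|\widehat F|^2d\mu$, where
$$\mu=\mathbb E\sum_{k\ne0}\delta_{A^\top k}.$$

We first show that $\mu(B(\xi,1))\le C\rho$ for all $\xi$. Put $t=h|\xi|$. Given $\tau$, the vector $A^\top k$ is uniform on the sphere of radius $\tau|k|/h$. It can fall in $B(\xi,1)$ only if
$$\big|\tau|k|-t\big|\le h. \tag{7}$$
This forces $t\ge3/4$ and $t/3\le|k|\le2t$. When (7) holds, the conditional probability of falling in the ball is at most $C(h/t)^{d-1}$.

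For fixed $\tau$, condition (7) confines $k$ to a shell of thickness at most one, containing at most $Ct^{d-1}$ integer points. Hence $\mu(B(\xi,1))\le Ch^{d-1}$. If $\eta>0$, each of the at most $Ct^d$ possible $k$ satisfies (7) with probability at most $6h/(\eta t)$. Hence also $\mu(B(\xi,1))\le Ch^d/\eta$. The smaller of these two bounds is at most $C\rho$.

Now fix a smooth compactly supported $\chi_0$ equal to one on $D$. Then $\widehat F=\widehat F*\widehat\chi_0$, so Cauchy–Schwarz gives
$$|\widehat F|^2\le\|\widehat\chi_0\|_1\,\big(|\widehat F|^2*|\widehat\chi_0|\big).$$
Since $\widehat\chi_0$ decays rapidly, every translate of $|\widehat\chi_0|$ has $\mu$-integral at most $C\rho$. Integrating against $\mu$ and applying Plancherel's theorem finishes the proof. ■

**Proof of Theorem 1.** Define
$$T_j=\int_D\sum_iw_j(x,S_i;\mathcal S)\big[\{Y_i-\psi_0(x)\}^2+\sigma^2(x)\big]dx,\qquad e_j=\hat T_j-T_j .$$
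For weights summing to one, $\hat\Psi=\sum_iw_iY_i$, and any number $t$,
$$\sum_iw_i(Y_i-t)^2=\sum_iw_i(Y_i-\hat\Psi)^2+(\hat\Psi-t)^2.$$
Therefore
$$\hat L(\alpha)=L(\alpha)+\bar\sigma^2+\sum_j\alpha_je_j. \tag{8}$$
For part (a), it suffices to bound $\mathbb E\max_je_j^2$.

*Step 1: fluctuations given the grid.* Write $e_j=\sum_{i\in\mathbb Z^d}\xi_{ij}$. Here $\xi_{ij}$ consists of the terms of (1) with first index $i$, minus the part of $T_j$ integrated over $Q_i\cap D$.

Given $\mathcal G$, the vector $\xi_i$ depends only on the sites and responses of strata $l$ with $|l-i|_\infty\le2R+1$. Split $\mathbb Z^d$ into residue classes modulo $\lceil4R+3\rceil$. Within each class, the $\xi_i$ are conditionally independent.

Each $\xi_{ij}$ involves at most $C$ sites. Apply Cauchy–Schwarz to its sums and its integral, and use (3) and (4). Averaging over $U$ replaces $s/g^2$ by $1/g$. For the terms from $T_j$, apply Jensen's inequality to $\{y-\psi_0(x)\}^2+\sigma^2(x)=\mathbb E(y-Y_x)^2$. With (5), we obtain
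$$\sum_i\mathbb E\max_j\xi_{ij}^2\le C\Lambda^2\int_{|r|\le Rh}\frac{dr}{g_0(r)}\int_{D\cap(D-r)}\mathbb E(Y_x-Y'_{x+r})^4dx\le\frac{C\Lambda^2V^2}n .$$
Applying (6) conditionally within each residue class gives
$$\mathbb E\max_j|e_j-\mathbb E[e_j\mid\mathcal G]|^2\le C\Lambda^2V^2\,\frac{\log(2J)}n. \tag{9}$$

*Step 2: fluctuations of the grid.* To use Lemma 1, we separate the learner from the distribution of the nearby sites. Put $B=B(0,Rh)$, and fix $x$ and $r\in B$. Consider the set of vectors $S_i-x$ lying in $B$, where $i$ ranges over all strata except the one containing $x+r$. Sites outside $D$ are included here.

The conditional law of this set depends on $x$ and $U$ only through $u=Ax+U$ modulo $\mathbb Z^d$. Let $C_a$ be the nonempty intersections of $B$ with these translated strata. There are at most $C$ of them. Let $\nu$ be the law of a Poisson process of intensity $n$ on $B$. The density of our random set with respect to $\nu$ is
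$$p(z\mid A,u,r)=e^{n|B|}\prod_a\left\{\frac{I(\#(z\cap C_a)=1)}{nv}+\Big(1-\frac{|C_a|}v\Big)I(z\cap C_a=\emptyset)\right\}$$
for $z\subset\bigcup_aC_a$, and is zero otherwise. Thus $p\le C$, and $p=0$ unless $\#z\le C$. Write $\bar p(z\mid A,r)$ for its mean over $u$.

For $x,x+r\in D$, set
$$\Gamma_r(x)=\mathbb E(Y_x-Y'_{x+r})^2,\qquad F_{j,r,z}(x)=w_j\big(x,x+r;\{x+r\}\cup((x+z)\cap D)\big)\,\Gamma_r(x).$$
Set both functions to zero elsewhere. They are nonrandom, with $\|\Gamma_r\|_2\le V$ and $\|F_{j,r,z}\|_2\le\Lambda V$.

By (3), the conditional mean of $T_j$ integrates $F_{j,r,z}$ against $p$. By (4) and the definition of $\bar w_j$, that of $\hat T_j$ integrates it against $\bar p\,s/g$. Hence
$$\mathbb E[e_j\mid\mathcal G]=v^{-1}\int_Bdr\int\nu(dz)\int F_{j,r,z}(x)\,\phi_{A,r,z}(Ax+U)\,dx, \tag{10}$$
where
$$\phi_{A,r,z}(u)=\bar p(z\mid A,r)\,\frac{s(u,Ar)}{g(Ar)}-p(z\mid A,u,r).$$
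This function is periodic, has mean zero, and is bounded in absolute value by $C/g_0(r)$. Since $v^{-1}\le2^dn$, Minkowski's inequality, Lemma 1 and (5) show that (10) has root mean square at most $C\Lambda V\sqrt\rho$.

For a location-only learner, we can write
$$F_{j,r,z}(x)=\sum_{z'\subset z}c_j(r,z')\,I\{z\cap(D-x)=z'\}\,\Gamma_r(x),\qquad|c_j|\le\Lambda .$$
The sum has at most $C$ terms whenever $\phi_{A,r,z}$ is not identically zero. Take the coefficients $c_j$ outside the integral over $x$ and bound them by $\Lambda$. The remaining integrals do not depend on $j$. The same argument therefore bounds the root mean square of the *maximum* over all location-only learners by $C\Lambda V\sqrt\rho$.

Summing second moments over the other $J_1$ learners gives
$$\mathbb E\max_j|\mathbb E[e_j\mid\mathcal G]|^2\le C\Lambda^2V^2(1+J_1)\rho .$$
Together with (8) and (9), this proves (a).

*Step 3: the fast rate.* Let $M_{jk}=\int_D\hat\Psi_j\hat\Psi_k$. Redrawing one site and its response changes $M_{jk}$ by at most $C\Lambda^2/n$. By Efron–Stein, $\operatorname{Var}(M_{jk}\mid\mathcal G)\le C\Lambda^4/n$. By A2 and Chebyshev's inequality, outside an event of probability $C'/n$ we have $\beta^\top M\beta\ge\lambda|\beta|^2/2$ for all zero-sum $\beta$.

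Let $\tilde\alpha_n$ minimize $L$, and put $\beta=\alpha_n-\tilde\alpha_n$. Optimality of $\tilde\alpha_n$ on the simplex gives $\operatorname{Reg}(\alpha_n)\ge\beta^\top M\beta$. Optimality of $\alpha_n$ and (8) give $\operatorname{Reg}(\alpha_n)\le|e|\,|\beta|$. Hence $\operatorname{Reg}(\alpha_n)\le2|e|^2/\lambda$ outside the exceptional event. The regret is always at most $C'$, and $\mathbb E|e|^2\le C'\rho$ by Steps 1 and 2. This proves (b). ■

## APPENDIX B. Minimax Lower Bounds

**Definitions.** Constants now depend only on $d$. For small $h$, there are between $n/2$ and $Cn$ sampled sites, and every $x\in D$ has three of them within distance $Ch$. Distance ties are broken by a fixed ordering of the indices.

Let $Y_{(1)}$ and $Y_{(2)}$ be the responses at the two sites nearest to $x$. Put
$$\Delta=\hat\Psi_1-\hat\Psi_2=\frac{Y_{(1)}-Y_{(2)}}2,\qquad N=\int_D\Delta^2\le1.$$
For responses in $\{-1,1\}$, we have $\Delta\hat\Psi_2=0$ and $\Delta^2=Y_{(1)}\Delta=(1-Y_{(1)}Y_{(2)})/2$. If $a$ is the weight on 1-NN, then
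$$L(a)=L(0)+a^2N-2a\int_D\Delta\psi_0. \tag{11}$$

**Proof of Theorem 2.** We bound the worst-case risks below by Bayes risks.

*Step 1: the prior.* Divide $D$ into cubic blocks of side $\ell=1/\lceil1/(\epsilon h)\rceil$, where $\epsilon>0$ is a small constant. Thus $\epsilon h/2\le\ell\le\epsilon h$. Write $c_b$ for the center of block $b$, and $b(i)$ for the block containing $S_i$.

Let $\zeta_b$ be independent fair signs. Let $X=(X_b)$ be a centered Gaussian vector, specified in Step 3. The signs, $X$ and the design are independent. Put $q=(1+3\Phi)/16$, where $\Phi$ is the standard normal distribution function. Define a kernel in $\mathcal M_0$ by
$$\psi_0=\zeta_b\sqrt{q(X_b)}\quad\text{on block }b.$$

Given $X$ and the design, responses from different blocks are independent and have mean zero. Two responses from the same block have expected product $q(X_b)\le1/4$. A response that is alone in its block is a fair sign, whatever the value of $X_b$.

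Call a site *isolated* if its distance from the boundary of its stratum exceeds $2\sqrt d\,\ell$. Such a site is alone in its block and is the nearest site to every point of that block. Given the grid, a site fails to be isolated with probability at most $C\epsilon$. Under design 1, all sites are isolated when $\epsilon$ is small. For an isolated site,
$$\mathbb E\Big[\int_{b(i)}\Delta^2\Bigm|X,\mathcal G,\mathcal S\Big]=\ell^d/2. \tag{12}$$

Define
$$m(X)=\mathbb E\Big[\int_D\Delta\psi_0\Bigm|\text{data},X\Big],$$
using Bayes' formula for every value of $X$ and suppressing the dependence on the data. This is a sum over blocks, and the term for $b$ depends on $X$ only through $X_b$. An empty block contributes zero. Any block contributes at most $\ell^d$ in absolute value. If $b$ contains an isolated site $S_i$, then $\zeta_b$ has posterior mean $Y_i\sqrt{q(X_b)}$, so the contribution is $q(X_b)\int_b\Delta^2$. Consequently $m_-\le m(X)\le C\epsilon^d$, where
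$$m_-=\frac1{16}\sum_{i\text{ isolated}}\int_{b(i)}\Delta^2-\ell^d\,\#\{i\text{ not isolated}\}.$$

*Step 2: reduction to estimating $m(X)$.* Let $\Delta_{-i}$ be $\Delta$ computed without site $i$. Leave-one-out cross-validation minimizes $a^2N'-2am'$ over $[0,1]$, where
$$N'=\frac1n\sum_i\Delta_{-i}(S_i)^2,\qquad m'=\frac1n\sum_iY_i\Delta_{-i}(S_i).$$

Condition on $\mathcal G$ and $X$. By Step 1, the means of $N$ and $N'$ are at least $3/8$ and $3/16$. By (12), the mean of $m_-$ is at least $c\epsilon^d$ for small $\epsilon$.

Given the sites, a term of $m'$ has mean zero unless $S_i$ shares its block. Sharing requires $S_i$ not to be isolated. Given $S_i$, another site falls in its block with probability at most $\ell^d/v\le C\epsilon^d$. Thus the mean of $m'$ is at most $C\epsilon^{d+1}$ in absolute value.

Generate each response from an independent uniform variable. For fixed $\epsilon$, the four statistics are then functions of $O(n)$ independent sites, uniform variables and signs. Changing one of these changes each statistic by $O(1/n)$. By Efron–Stein, their conditional variances are $O(1/n)$. Hence the event
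$$\mathcal E=\{N\ge\tfrac14,\ \ N'\ge\tfrac18,\ \ m_-\ge c_1\epsilon^d,\ \ |m'|\le C_1\epsilon^{d+1}\}$$
has probability $1-O(1/n)$, uniformly over the designs. Here $c_1$ and $C_1$ do not depend on $\epsilon$.

Fix $\epsilon=\epsilon(d)$ small enough that $m(X)\le1/4$ always, $8C_1\epsilon\le c_1/2$, and $24\sqrt d\,\epsilon<1$. On $\mathcal E$, the weight $m(X)/N$ belongs to $[0,1]$. Compare any selector $\hat a$ with this weight, and take conditional expectations in (11) given the data and $X$. Since regret is nonnegative and $N\le1$,
$$\mathbb E\operatorname{Reg}(\hat a)\ge\mathbb E\big[I_{\mathcal E}\{N\hat a-m(X)\}^2\big]. \tag{13}$$
On $\mathcal E$, the leave-one-out weight is at most $8C_1\epsilon^{d+1}\le c_1\epsilon^d/2$, whereas $m(X)\ge c_1\epsilon^d$. This proves (c).

*Step 3: a perturbation that the data cannot detect.* We construct $X$, together with a vector $H=(H_b)$ depending on the grid, with the following properties.

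1. $0\le H_b\le C$, and every site in a block with $H_b>0$ is isolated.
2. The expected number of sampled sites with $H_{b(i)}\ge1$ is at least $cn$.
3. Each $X_b$ has variance at most $C$.
4. For almost every grid and every real vector $t$, $|t\cdot H|^2\le C\rho_*^{-1}\operatorname{Var}(t\cdot X)$.

Under design 1, take $H_b=1$ and let all $X_b$ equal a single standard normal variable.

Under designs 2 and 3, fix a smooth periodic $\varphi$ with values in $[0,1]$. On the unit cell, let it equal one on $[3/8,5/8]^d$ and vanish outside $[1/4,3/4]^d$. Fix a real function $\chi$ with $\chi\ge1$ on $D$ and with $\widehat\chi\in L^2$ supported in the unit ball. A multiple of a sufficiently dilated product of sinc functions will do. Put
$$H_b=\chi(c_b)\,\varphi(Ac_b+U).$$
If $H_b>0$, then $c_b$ is at least $h/8$ from the boundary of its stratum. This gives property 1. A sampled site whose coordinates within its stratum lie in $[7/16,9/16]^d$ has $H_{b(i)}\ge1$. This gives property 2.

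Let $\gamma_k=|\widehat\varphi(k)|$. These numbers decay faster than any power of $|k|$. Let $E_k$ be the set of points within distance one of the support of the distribution of $A^\top k$. Under design 2, or for $k=0$, it is a unit ball. Otherwise it is the annulus with radii $|k|/h-1$ and $(1+\eta)|k|/h+1$. In every case,
$$|E_k|\le C(1+|k|)^d/\rho_*.$$
The function $f=\sum_k\gamma_kI_{E_k}/|E_k|$ is nonnegative and even, with $\int f\le C$. Give $X$ the covariance
$$\operatorname{Cov}(X_b,X_{b'})=\int e^{2\pi\mathrm i\xi\cdot(c_b-c_{b'})}f(\xi)\,d\xi .$$
This gives property 3.

Put $P_t(\xi)=\sum_bt_be^{2\pi\mathrm i\xi\cdot c_b}$. Fourier inversion gives
$$t\cdot H=\sum_k\widehat\varphi(k)e^{2\pi\mathrm ik\cdot U}\int\widehat\chi(\xi-A^\top k)P_t(\xi)\,d\xi .$$
Two applications of Cauchy–Schwarz yield
$$|t\cdot H|\le C\sum_k\gamma_k\Big(\int_{E_k}|P_t|^2\Big)^{1/2}\le C\Big(\sum_k\gamma_k|E_k|\Big)^{1/2}\Big(\int|P_t|^2f\Big)^{1/2}.$$
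The last integral is $\operatorname{Var}(t\cdot X)$, so property 4 follows.

*Step 4: comparison of two priors.* For $0<\delta\le1$, put $X'=X+\delta H$. By property 4, $H$ lies in the range of the covariance matrix of $X$ and has Mahalanobis norm at most $C\rho_*^{-1/2}$. Given the grid, the laws of $X$ and $X'$ are therefore within $C\delta\rho_*^{-1/2}$ in total variation.

By property 1, only blocks containing at most one site are perturbed. The parameters $X$ and $X'$ thus give exactly the same conditional law for the data. It follows that $(\text{data},X)$ and $(\text{data},X')$ are also within $C\delta\rho_*^{-1/2}$ in total variation.

On the other hand,
$$Z:=m(X')-m(X)=\sum_{i:\,H_{b(i)}>0}\{q(X'_{b(i)})-q(X_{b(i)})\}\int_{b(i)}\Delta^2 .$$
We have $0\le Z\le C\delta$. Property 3 gives $\mathbb E\{q(X_b+\delta)-q(X_b)\}\ge c\delta$. Property 2, equation (12), and independence of $X$ from the design then give $\mathbb EZ\ge c\delta$. Hence there are $c_2,p_0>0$, independent of $\delta$, with $\mathbb P(Z\ge2c_2\delta)\ge p_0$.

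On this event, any statistic $\hat m$ differs by at least $c_2\delta$ from one of $m(X)$ and $m(X')$. Therefore
$$2\,\mathbb P(|\hat m-m(X)|\ge c_2\delta)\ge p_0-C\delta\rho_*^{-1/2}.$$
Taking $\delta$ to be a small multiple of $\sqrt{\rho_*}$ gives
$$\mathbb P(|\hat m-m(X)|\ge c\sqrt{\rho_*})\ge p_0/4. \tag{14}$$

Part (a) follows from (13) and (14) with $\hat m=N\hat a$, once $h$ is small enough that $\mathbb P(\mathcal E^c)\le p_0/8$. For part (b), equation (11) shows that $L(1)-L(0)$ has conditional mean $N-2m(X)$ given the data and $X$. Since $N$ is observed, conditional Jensen's inequality and (14) give the result. ■

## APPENDIX C. Oracle Inequality for Learners of Arbitrary Range

**Definitions.** Fix one learner and omit $j$. Constants depend only on $d$, and we use (5) with $R=\sqrt d$. For distinct sampled sites, put
$$m_{il}=\frac{v^2\kappa(S_i,S_l)}{g(A(S_l-S_i))}=m_{li},\qquad m_i=\sum_{l\ne i}m_{il}.$$
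Set $m_i=0$ for unsampled sites. Define two random measures on $D^2$ by
$$\mu_1F=v\sum_i\int_D\kappa(x,S_i)F(x,S_i)\,dx,\qquad\mu_2F=\sum_{i\ne l}m_{il}F(S_i,S_l).$$
The first is carried by the pairs that enter the map error. The second is carried by observed pairs.

**Lemma 2.** *We have $\mathbb E\sum_im_i^2\le C/n$. For every nonrandom measurable $F$ with $|F|\le1$,*
$$\mathbb E(\mu_1F-\mu_2F)^2\le C\rho.$$

**Proof.** Split $m_i$ according to whether $|S_i-S_l|\le h\sqrt d$. The near part has at most $C$ terms, each at most $v/g$. By (4) and (5), the expected sum of its squares over $i$ is at most $C/n$.

In the far part, $g=1$. Given $\mathcal G$ and $S_i$, this part is $v$ times a sum of independent variables in $[0,1]$ whose means total at most one. Its second moment is at most $2v^2$. Summing over $i$ proves the first claim.

By Efron–Stein, the expected conditional variances of $\mu_1F$ and $\mu_2F$, given $\mathcal G$, are at most $Cnv^2$ and $C\,\mathbb E\sum_im_i^2$. Both are at most $C/n$. By (3) and (4),
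$$\mathbb E[\mu_2F-\mu_1F\mid\mathcal G]=\int_{|r|\le h\sqrt d}dr\int_{D\cap(D-r)}(\kappa F)(x,x+r)\left\{\frac{s(Ax+U,Ar)}{g(Ar)}-1\right\}dx .$$
Since $|\kappa F|\le n$, Minkowski's inequality, Lemma 1 and (5) bound its root mean square by $C\sqrt\rho$. ■

**Proof of Theorem 3.** For a measurable surface $\psi$ with $|\psi|\le1$, put $F_\psi(x,y)=\psi(x)\psi(y)$. Let
$$\omega(x,S_i)=\frac{w_i(x)}{v\kappa(x,S_i)},$$
with $0/0=0$. By A3, $\mu_1\omega^2\le K^2$ for a constant $K=C\Lambda$. Given the grid and sites, $\int_D\hat\Psi\psi_0$ has mean $\mu_1(\omega F_{\psi_0})$ and variance at most $C\Lambda^2/n$.

Let $\mathcal T$ be the set of arrays $t=(t_{il})$, measurable in the grid and sampled sites, such that $\mu_2t^2\le K^2$ almost surely. It is closed, bounded and convex in the Hilbert space with squared norm $\mathbb E\mu_2t^2$. It is therefore weakly compact. Define
$$\mathcal R(t,\psi)=\mathbb E\{\mu_2(tF_\psi)-\mu_1(\omega F_\psi)\}^2 .$$
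This is finite and convex in $t$. It is lower semicontinuous by Fatou's lemma, and hence weakly lower semicontinuous.

*Step 1: a finite prior.* Give surfaces $\psi_1,\ldots,\psi_p$ probabilities $\pi_1,\ldots,\pi_p$. For each realization of the design and $a=1,2$, define $O_a:L^2(\mu_a)\to\mathbb R^p$ by
$$(O_at)_k=\sqrt{\pi_k}\,\mu_a(tF_{\psi_k}).$$
The matrix $M_a=O_aO_a^*$ has entries $\sqrt{\pi_k\pi_{k'}}\,\mu_a(F_{\psi_k}F_{\psi_{k'}})$. Lemma 2 bounds the expected squared Frobenius norm of $M_1-M_2$ by $C\rho$. In particular, $\mathbb E\|M_1-M_2\|\le C\sqrt\rho$ in operator norm.

Put $W_a=(M_a^+)^{1/2}O_a$, where $+$ denotes the pseudoinverse. Then
$$\|W_a\|\le1,\qquad O_a=M_a^{1/2}W_a,\qquad O_aW_a^*=M_a^{1/2}.$$
The array $t=W_2^*W_1\omega$ is measurable and belongs to $\mathcal T$. It satisfies
$$O_2t-O_1\omega=(M_2^{1/2}-M_1^{1/2})W_1\omega.$$
Positive semidefinite matrices obey $\|M_2^{1/2}-M_1^{1/2}\|^2\le\|M_2-M_1\|$ [19, Theorem X.1.1]. Thus
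$$\sum_k\pi_k\mathcal R(t,\psi_k)=\mathbb E|O_2t-O_1\omega|^2\le CK^2\sqrt\rho .$$

*Step 2: one array for all surfaces.* Sion's minimax theorem [20] allows minimum and maximum to be interchanged for a payoff on two compact convex sets that is convex and lower semicontinuous in one argument, and linear and continuous in the other. Apply it to $\mathcal T$ and the simplex of priors on $\psi_1,\ldots,\psi_p$. By Step 1, the weakly closed sets
$$\{t\in\mathcal T:\mathcal R(t,\psi)\le CK^2\sqrt\rho\},$$
indexed by $\psi$, have the finite intersection property. By compactness, a single $t$ belongs to all of them.

*Step 3: measurement error.* With this $t$, define
$$\hat C=\sum_{i\ne l}m_{il}t_{il}Y_iY_l.$$
Given the grid and sites, its mean is $\mu_2(tF_{\psi_0})$. By Efron–Stein and Cauchy–Schwarz, its conditional variance is at most
$$C\sum_i\Big\{\sum_{l\ne i}m_{il}(|t_{il}|+|t_{li}|)\Big\}^2\le CK^2\max_im_i .$$
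Lemma 2 gives $\mathbb E\max_im_i\le C/\sqrt n\le C\sqrt\rho$. Combining the two conditional variance bounds with Step 2 yields
$$\mathbb E\Big(\hat C-\int_D\hat\Psi\psi_0\Big)^2\le C\Lambda^2\sqrt\rho.$$

Finally, the criterion in Theorem 3 differs from $L(\alpha)-\int_D\psi_0^2$ by at most $2\max_j|\hat C_j-\int_D\hat\Psi_j\psi_0|$, uniformly in $\alpha$. The regret is at most twice this quantity. Its expectation is therefore at most $C\Lambda\sqrt J\,\rho^{1/4}$. ■
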